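\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{Note on the variance and lower tail of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex function of a Gaussian vector has a sub-Gaussian lower tail on the scale of its own standard deviation. Whether this inequality of Paouris and Valettas extends beyond Gaussian-like distributions has been an open question. We find all laws on the line whose products satisfy it with dimension-free constants: they are the sub-Gaussian laws whose two tails obey an explicit growth condition. To do so, we show that the inequality is equivalent to a bound on the variational gap by the variance of the log likelihood ratio, and we reduce that bound, with its best constant, to one dimension. We also prove the inequality for dependent vectors that have a Lipschitz score and satisfy Talagrand's transport inequality.
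\end{abstract}

\section{Introduction}
Let $X=(X_1,\dots,X_n)$ be a random vector and $f:\R^n\to\R$ a convex function with $\E f(X)^2<\infty$. Write $\sigma_f$ for the standard deviation of $f(X)$ and $M_f$ for a median.\footnote{Any choice of median will do. All convex functions in this note are assumed square integrable.}
When $X$ is Gaussian, \citet{pv18} proved the \emph{variance-sensitive deviation inequality}
\begin{equation}
\sP\big(f(X)<M_f-t\sigma_f\big)\leq A\exp\Big(-\frac{t^2}{2C}\Big)\qquad\text{for all }t\geq0, \tag{M}\label{M}
\end{equation}
with absolute constants $A$ and $C$.
Classical concentration has the Lipschitz constant in place of $\sigma_f$, and its refinements for lower tails have $(\E|\nabla f|^2)^{1/2}$ \citep{bg99,samson03}. Both can be much larger. For $f(x)=\max_i x_i$ and a standard Gaussian vector they equal $1$, while $\sigma_f$ is of order $(\log n)^{-1/2}$.

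One proof of (\ref{M}), the original, rests on Ehrhard's inequality. Another, due to \citet{chen23}, uses a Gaussian convexity property of the log moment generating function and gives the sharp exponent; see also \citet{fmp25}.
The result transfers to certain convex images of a Gaussian vector if $f$ is also monotone or unconditional \citep{pv18,valettas19}. For log-concave $X$ and general convex $f$, the known bound decays like $e^{-ct}$ \citep{pv19}.
\citet{ptv22} point out that it is not known whether (\ref{M}) holds for distributions that are not ``Gaussian-like''.

This question can be phrased in terms of variational inference. Regard $R=e^{-f(X)}$ as a likelihood ratio. Its \emph{variational gap} is
$$\Gamma(f):=\log\E R-\E\log R=\log\E e^{-f(X)}+\E f(X).$$
\citet{hc19} bound such a gap by the dispersions of $R$ and $\log R$. They combine a tangent line with two properties of the median: it commutes with monotone maps, and it lies within one standard deviation of the mean. We ask when the dispersion of $\log R$ is enough, that is, when
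\begin{equation}
\Gamma(f)\leq\frac{C}{2}\,\sigma_f^2\qquad\text{for all convex }f. \tag{G}\label{G}
\end{equation}
Drawing a tangent to a convex function at every quantile gives a one-dimensional inequality that implies (\ref{G}) for product measures. The comparison of mean and median leads from (\ref{G}) to (\ref{M}), and helps to lead from (\ref{M}) back to the one-dimensional inequality, which we then solve.

The answer is as follows. Let $\mu$ be a law on $\R$ with finite positive variance, let $\xi\sim\mu$, and let $Q(u)=\inf\{x:\sP(\xi\leq x)\geq u\}$. Put
$$V(s):=\E\big(\xi-Q(1-s)\big)_+^2,\qquad 0<s\leq\tfrac12 .$$
We call the upper tail of $\mu$ \emph{soft} if there are $B<\infty$ and $\eta\in(0,1]$ such that
\begin{equation}
0<V(s)\leq B\,(s/s')^{2-\eta}\,V(s')\qquad\text{for all }0<s'\leq s\leq\tfrac12. \label{soft}
\end{equation}
The lower tail is soft if the upper tail of $-\xi$ is.
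We prove that \emph{the products $\mu^n$ satisfy {\rm(\ref{M})} with constants independent of $n$ if and only if $\mu$ is sub-Gaussian\footnote{That is, $\E e^{c\xi^2}<\infty$ for some $c>0$.} and both its tails are soft} (Corollary~\ref{main}).
For instance, a density proportional to $e^{-|x|^p}$ qualifies exactly when $p\geq2$, and $\mathrm{Beta}(a,b)$ exactly when $a,b>2$. Some purely atomic laws qualify too.
The closest earlier characterizations concern concentration on the Lipschitz scale \citep{gozlan09,grsst18}. They describe different classes, which contain the uniform law.
For dependent coordinates we give a sufficient condition, which does not require log-concavity (Corollary~\ref{dep}).

\section{Bounding the gap via quantiles}

We begin with the passage from the gap to the tail.

\begin{proposition}\label{median}
If {\rm(\ref{G})} holds, then $\sP(f(X)<M_f-t\sigma_f)\leq\exp(-(t-1)_+^2/(2C))$. Hence {\rm(\ref{M})} holds with any constant $C'>C$ and some $A=A(C,C')$.
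\end{proposition}
\begin{proof}
As in Proposition 1 of \citet{hc19},
\begin{equation}
|M_f-\E f|\leq\E|f-M_f|\leq\E|f-\E f|\leq\sigma_f. \label{mm}
\end{equation}
We may assume $\sigma_f>0$ and $t>1$. By (\ref{mm}) and Markov's inequality, the probability is at most $\exp(\Gamma(\lambda f)-\lambda(t-1)\sigma_f)$ for every $\lambda>0$. Take $\lambda=(t-1)/(C\sigma_f)$.
\end{proof}

It is enough to prove (\ref{G}) for \emph{regular} $f$, meaning convex, $C^1$, Lipschitz and bounded below. Indeed, replace $f$ by $\max(f,-k)$, then by its inf-convolution with $k'|\cdot|$, and then mollify. Each approximation converges pointwise and in $L^2$, so (\ref{G}) passes to the limit by Fatou's lemma.

Let $\nu$ be a law with bounded density with respect to $\mu$, and let $Q_\nu$ be its quantile function. For a convex, Lipschitz, $C^1$ function $g$ on $\R$, put $\sigma_g^2=\Var\, g(\xi)$ and
$$\Delta(g,\nu):=\int_0^1 g'(Q(u))\,\big(Q(u)-Q_\nu(u)\big)\,du .$$
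This is the average drop of the tangent lines of $g$ when each quantile of $\mu$ moves to the same quantile of $\nu$. We say that $\mu$ satisfies $\mathrm T(C)$ if
$$\Delta(g,\nu)\leq\sigma_g\sqrt{2C\,\KL(\nu\|\mu)}\qquad\text{for all such $g$ and $\nu$.}$$
Reflecting $\mu$, $\nu$ and $g$ about the origin changes neither side.

\begin{proposition}\label{tensor}
If $\mu$ satisfies $\mathrm T(C)$, then {\rm(\ref{G})} holds for $X\sim\mu^n$ with the same $C$, for every $n$.
\end{proposition}

We couple one coordinate at a time, following \citet{marton96} and \citet{talagrand96}. The later coordinates can be averaged out before $\mathrm T(C)$ is applied. The conditional variances that remain add up to exactly $\sigma_f^2$.

\begin{proof}
Let $f$ be regular, and let $\rho$ be the probability measure proportional to $e^{-f}\mu^n$. Take independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Define $X_i=Q(U_i)$ and $Y_i=Q_{\nu_i}(U_i)$, where $\nu_i$ is the conditional law under $\rho$ of coordinate $i$, given that the earlier coordinates equal $Y_1,\dots,Y_{i-1}$. Then $X\sim\mu^n$, $Y\sim\rho$, and each $\nu_i$ has a bounded density with respect to $\mu$. By the definition of $\rho$ and convexity,
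\begin{equation}
\Gamma(f)=\E[f(X)-f(Y)]-\KL(\rho\|\mu^n)\leq\sum_{i=1}^n\E\big[\partial_if(X)(X_i-Y_i)\big]-\KL(\rho\|\mu^n). \label{tangent}
\end{equation}
Let $g_i(x)=\int f(X_1,\dots,X_{i-1},x,z)\,\mu^{n-i}(dz)$. This function is convex, Lipschitz and $C^1$, and $\E[\partial_if(X)\mid U_1,\dots,U_i]=g_i'(X_i)$. Since $X_i-Y_i$ depends only on $U_1,\dots,U_i$,
$$\E\big[\partial_if(X)(X_i-Y_i)\mid U_1,\dots,U_{i-1}\big]=\Delta(g_i,\nu_i)\leq\frac C2\sigma_{g_i}^2+\KL(\nu_i\|\mu).$$
Orthogonality of martingale differences gives $\sum_i\E\sigma_{g_i}^2=\sigma_f^2$. The chain rule gives $\sum_i\E\,\KL(\nu_i\|\mu)=\KL(\rho\|\mu^n)$. Substitute both in (\ref{tangent}).
\end{proof}

The tangent bound in (\ref{tangent}) may look wasteful, but in high dimension it loses nothing:

\begin{proposition}\label{converse}
Suppose {\rm(\ref{M})} holds for $X\sim\mu^n$, for all $n$ and all convex $f$, with fixed $A$ and $C$. Then $\mu$ satisfies $\mathrm T(C)$.
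\end{proposition}

The idea is to keep only those tangent planes of $\sum_ig(x_i)$ that touch it at typical samples from $\mu$. Their supremum has almost the same mean and variance as the sum, and at typical samples from $\nu$ it lies about $n\Delta(g,\nu)$ below its median. The use of a large deviation lower bound to recover a transport inequality is due to \citet{gozlan09}.

\begin{proof}
Taking $n=1$ and $f(x)=\pm x$ shows that $\mu$ has all moments. Fix $g$ and $\nu$, write $\Delta=\Delta(g,\nu)$, and let $\ell$ be the Lipschitz constant of $g$. It suffices to show that every $b\geq0$ with $b\sigma_g<\Delta$ satisfies $b^2\leq2C\,\KL(\nu\|\mu)$. Fix such a $b$, and $\delta>0$ with $b\sigma_g<\Delta-\delta$.

Since $g'$ is bounded and continuous, the functional
$$\Lambda(q,\tilde q)=\int_0^1\big[g(q)+g'(q)(\tilde q-q)\big]\,du$$
is continuous on $L^1(0,1)\times L^1(0,1)$. Also $\Lambda(Q,Q_\nu)=\E g(\xi)-\Delta$. Choose $\epsilon>0$ such that $\Lambda(q,\tilde q)\leq\E g(\xi)-\Delta+\delta$ whenever $\|q-Q\|_1\leq\epsilon$ and $\|\tilde q-Q_\nu\|_1\leq\epsilon$.

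For $x\in\R^n$, let $Q_x$ be the quantile function of the empirical law of its coordinates. Put
$$\omega(x)=\|Q_x-Q\|_1,\qquad S=\{x:\omega(x)\leq\epsilon\},\qquad S'=\{y:\|Q_y-Q_\nu\|_1\leq\epsilon\}.$$
The $L^1$ distance between quantile functions equals that between distribution functions. So the law of large numbers and dominated convergence give $\E\omega(X)\to0$ and $\nu^n(S')\to1$. For large $n$, define
$$G(y)=\sum_{i=1}^n g(y_i),\qquad f(y)=\sup_{x\in S}\sum_{i=1}^n\big[g(x_i)+g'(x_i)(y_i-x_i)\big].$$
Then $f$ is convex, $f\leq G$, and $f=G$ on $S$. Because $g'$ is nondecreasing, sorting the $x_i$ also sorts the $g'(x_i)$. The rearrangement inequality therefore gives
\begin{equation}
f(y)\leq n\sup_{x\in S}\Lambda(Q_x,Q_y)\leq n\big(\E g(\xi)-\Delta+\delta\big)\qquad\text{for }y\in S'. \label{low}
\end{equation}

Next we locate the median of $f(X)$. The set $S$ is permutation invariant, so for any $y$ we can choose $x\in S$ with its coordinates in the same order as those of $y$. Then $G(y)-f(y)\leq2\ell n\|Q_y-Q_x\|_1\leq2\ell n(\omega(y)+\epsilon)$. Hence
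$$0\leq G-f\leq4\ell n\,\omega\,\mathbf 1\{\omega>\epsilon\}.$$
Changing $x_i$ to $x_i'$ changes $\omega$ by at most $|x_i-x_i'|/n$. The martingale differences of $\omega(X)$ thus have $L^4$ norm $O(1/n)$, and Burkholder's inequality gives $\E(\omega-\E\omega)^4=O(n^{-2})$. Once $\E\omega\leq\epsilon/2$,
$$\E[\omega^2;\,\omega>\epsilon]\leq16\epsilon^{-2}\,\E(\omega-\E\omega)^4=O(n^{-2}).$$
So $\E(G-f)^2=O(1)$. It follows that $\sigma_f=\sqrt n\,\sigma_g+O(1)$ and, by (\ref{mm}), $M_f=n\E g(\xi)+O(\sqrt n)$.

By (\ref{low}) and the choice of $\delta$, we have $f<M_f-b\sqrt n\,\sigma_f$ on $S'$ for large $n$. Now (\ref{M}) gives $\mu^n(S')\leq Ae^{-nb^2/(2C)}$. On the other hand, data processing gives
$$n\,\KL(\nu\|\mu)\geq\nu^n(S')\log\frac1{\mu^n(S')}-\log2 .$$
Divide by $n$ and let $n\to\infty$.
\end{proof}

\section{Reading the condition off the tails}

It remains to decide which laws satisfy $\mathrm T(C)$. We cut the upper tail at its dyadic quantiles, starting from the median. For $j\geq1$, let
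$$s_j=2^{-j},\qquad r_j=Q(1-s_j),\qquad d_j=r_{j+1}-r_j,\qquad V_j=V(s_j),\qquad w_j=V_j/s_j^2 .$$
Write $\bar F(x)=\mu((x,\infty))$, and likewise $\bar F_\nu$. Then $\bar F(x)\leq s_j$ if and only if $x\geq r_j$, and $\sP(\xi\geq r_j)\geq s_j$. In particular $V_j\geq s_{j+1}d_j^2$, so
\begin{equation}
d_j\leq\sqrt{2s_jw_j}. \label{dj}
\end{equation}
As $V$ is nondecreasing, softness (\ref{soft}) is equivalent to
\begin{equation}
0<w_i\leq B'\,2^{-\eta(j-i)}\,w_j\qquad\text{for all }1\leq i\leq j, \label{dyadic}
\end{equation}
for some $B'<\infty$ and $\eta\in(0,1]$. In this section, $\lesssim$ hides constants that depend only on $\mu$ (and on $C$, when $\mathrm T(C)$ is assumed).

\begin{proposition}\label{suff}
If $\mu$ is sub-Gaussian and both its tails are soft, then $\mu$ satisfies $\mathrm T(C)$ for some $C$.
\end{proposition}

We subtract the tangent of $g$ at the median and treat the two remaining pieces separately. To pull an upper quantile down, $\nu$ must remove mass from the dyadic layers that the quantile crosses. Hardy's inequality charges these losses to the relative entropy, and softness makes the contributions of distant layers summable.

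\begin{proof}
Fix $\nu$, and write $H=\KL(\nu\|\mu)$ and $W_1=\|Q-Q_\nu\|_1=\int|\bar F-\bar F_\nu|$. Every sub-Gaussian law satisfies $W_1\lesssim\sqrt H$ \citep[Theorem 2.3]{dgw04}. We first prove that
\begin{equation}
\Delta(h,\nu)\lesssim\sqrt{H\,\E h(\xi)^2} \label{oneside}
\end{equation}
for every convex, Lipschitz, $C^1$ function $h$ that vanishes on $(-\infty,r_1]$.

\emph{Discretizing $h$.}
Let $a_j=h'(r_j)$ and $\alpha_j=a_{j+1}-a_j\geq0$, so that $a_1=0$. For $0<v<1$ we have $0\leq h'(Q(1-v))\leq\sum_j\alpha_j\mathbf 1\{v<s_j\}$. Hence $\Delta(h,\nu)\leq\sum_j\alpha_jD_j$, where, by Fubini's theorem,
\begin{equation}
D_j:=\int_0^{s_j}\big(Q(1-v)-Q_\nu(1-v)\big)_+dv=\int_\R\big(\min\{\bar F(x),s_j\}-\bar F_\nu(x)\big)_+dx. \label{Dj}
\end{equation}
By convexity, $h(x)$ is at least $\sum_j\alpha_j(x-r_{j+1})_+$, and also at least $\sum_ia_id_i\mathbf 1\{x\geq r_{i+1}\}$. Squaring and dropping the nonnegative cross terms,
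\begin{equation}
\sum_j\alpha_j^2V_{j+1}\leq\E h(\xi)^2,\qquad\sum_ia_i^2d_i^2s_i\leq2\,\E h(\xi)^2. \label{squares}
\end{equation}

\emph{Measuring the removed mass.}
Let $\psi=(1-d\nu/d\mu)_+$. Since $z\log z-z+1\geq(1-z)_+^2/2$ for $z\geq0$, we have $\E\psi(\xi)^2\leq2H$. Put $\Theta(s)=s^{-1}\int_0^s\psi(Q(1-v))\,dv$ and $\theta_i=\Theta(s_i)$. Then $\Theta\geq\theta_i/2$ on $[s_i,2s_i]$, so Hardy's inequality gives
\begin{equation}
\sum_is_i\theta_i^2\leq4\int_0^1\Theta(s)^2ds\leq16\,\E\psi(\xi)^2\leq32H. \label{hardy}
\end{equation}

We now bound the last integrand in (\ref{Dj}). For $x\in[r_i,r_{i+1})$ we have $\bar F(x)>s_i/2$ and $\bar F(x)-\bar F_\nu(x)\leq s_i\theta_i$. So the integrand is at most $s_i\theta_i$. If $i\leq j-2$ and the integrand is positive, then $\bar F_\nu(x)<s_j\leq s_i/4$. This forces $\theta_i>1/4$, and the integrand is at most $s_j\leq4s_j\theta_i$. For every $i$, it is therefore at most $4\min\{s_i,s_j\}\theta_i$ on $[r_i,r_{i+1})$.

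For $x<r_1$ we have $\bar F(x)>1/2$, and the integrand is $(s_j-\bar F_\nu(x))_+\leq2s_j(\bar F(x)-\bar F_\nu(x))_+$. For $x\geq\sup_ir_i$ it vanishes. Integrating, and using $\sum_{j<i}\alpha_j=a_i$, we obtain
\begin{equation}
\Delta(h,\nu)\leq\sum_j\alpha_js_j\Big(2W_1+4\sum_{i\leq j}\theta_id_i\Big)+4\sum_ia_id_is_i\theta_i. \label{twosums}
\end{equation}

\emph{Summing over layers.}
By Cauchy--Schwarz, (\ref{squares}) and (\ref{hardy}), the second sum in (\ref{twosums}) is $\lesssim\sqrt{H\,\E h(\xi)^2}$. By (\ref{squares}), the first is at most $(\E h(\xi)^2\sum_j\beta_j^2)^{1/2}$, where
$$\beta_j:=\frac{2}{\sqrt{w_{j+1}}}\Big(2W_1+4\sum_{i\leq j}\theta_id_i\Big)\lesssim2^{-\eta j/2}\,W_1+\sum_{i\leq j}2^{-\eta(j-i)/2}\sqrt{s_i}\,\theta_i .$$
The last step uses (\ref{dj}) and (\ref{dyadic}). Young's convolution inequality and (\ref{hardy}) give $\sum_j\beta_j^2\lesssim W_1^2+H\lesssim H$. This proves (\ref{oneside}).

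\emph{Splitting at the median.}
Now let $g$ be any convex, Lipschitz, $C^1$ function, and let $m=r_1$. Write
$$g(x)=g(m)+g'(m)(x-m)+h_+(x)+h_-(x),$$
where $h_+$ vanishes on $(-\infty,m]$ and $h_-$ vanishes on $[m,\infty)$. Both are convex, Lipschitz and $C^1$. Inequality (\ref{oneside}) applies to $h_+$. By reflection it also applies to $h_-$, since the smallest median of $-\xi$ is at most $-m$. Thus
$$\Delta(g,\nu)\lesssim\sqrt H\,\Big(|g'(m)|+\|h_+(\xi)\|_2+\|h_-(\xi)\|_2\Big),$$
and we need only bound the bracket by a multiple of $\sigma_g$.

Since $V>0$ for both tails, $\mu$ has infinitely many support points on each side of $m$. Fix disjoint compact intervals $I_1<I_2<m<I_3<I_4$ of positive mass. Each $I_k$ contains a point $x_k$ with $|g(x_k)-\E g(\xi)|\leq\sigma_g/\sqrt{\mu(I_k)}$. On $[x_2,x_3]$, the derivative $g'$ lies between the slopes of the chords over $[x_1,x_2]$ and $[x_3,x_4]$. Hence $|g'(m)|\lesssim\sigma_g$ and $|g(m)-\E g(\xi)|\lesssim\sigma_g$. The triangle inequality now gives $\|h_+(\xi)+h_-(\xi)\|_2\lesssim\sigma_g$. As $h_+$ and $h_-$ are nonnegative, each satisfies the same bound.
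\end{proof}

Both conditions on $\mu$ are also necessary:

\begin{proposition}\label{nec}
If $\mu$ satisfies $\mathrm T(C)$, then $\mu$ is sub-Gaussian and both its tails are soft.
\end{proposition}

Here we test $\mathrm T(C)$ on truncations of $\mu$ and on hinge functions. A single hinge gives (\ref{soft}) with $\eta=0$. A sum of hinges over many scales improves the exponent.

\begin{proof}
Proposition~\ref{tensor}, applied to linear functions with $n=1$, shows that $\mu$ is sub-Gaussian. By reflection, we need only treat the upper tail. Note that $\mathrm T(C)$ extends to all convex Lipschitz $g$, with $g'$ the right derivative: apply it to $\int_0^1g(x+\delta v)\,dv$ and let $\delta\downarrow0$.

Suppose $V(s)=0$ for some $s$, and let $r=Q(1-s)$. Then $\xi\leq r$ almost surely and $\sP(\xi=r)\geq s$. Take $g(x)=(x-r)_+$, and let $\nu$ be the law of $\xi$ given $\xi<r$, an event of positive probability since $\Var\,\xi>0$. Then $\sigma_g=0$ and $\Delta(g,\nu)>0$, a contradiction. So $V>0$.

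Fix $i\geq1$, and let $\nu$ have quantile function $Q_\nu(u)=Q((1-s_i)u)$. Its density is at most $1/(1-s_i)$, so $\KL(\nu\|\mu)\leq2s_i$. Moreover $Q_\nu\leq\min\{Q,r_i\}$. For any finite sum $g(x)=\sum_{j\geq i}\alpha_j(x-r_j)_+$ with $\alpha_j\geq0$, condition $\mathrm T(C)$ therefore gives
\begin{equation}
\sum_j\alpha_js_j(r_j-r_i)\leq2\sqrt{Cs_i\,\E g(\xi)^2}. \label{test}
\end{equation}
With a single term, this reads $(r_j-r_i)^2\leq4Cs_iw_j$. Since $(\xi-r_i)_+\leq(\xi-r_j)_++(r_j-r_i)\mathbf 1\{\xi>r_i\}$, we also have
\begin{equation}
V_i\leq2V_j+2s_i(r_j-r_i)^2\qquad\text{for }j\geq i. \label{split}
\end{equation}
Together these give
\begin{equation}
w_i\leq Kw_j\qquad\text{for all }i\leq j,\text{ where }K=2+8C. \label{almost}
\end{equation}

Choose an integer $N_0$ with $4^{N_0}\geq8K$, and suppose that $w_{i+N}\leq2w_i$ for some $i$ and some $N\geq N_0$. We claim that $N\lesssim1$. By (\ref{almost}), $w_j\leq2Kw_i$ for $i\leq j\leq i+N$. Let $J=\{i+N_0,\dots,i+N\}$. For $j\in J$ we have $V_j\leq V_i/4$, so (\ref{split}) gives $r_j-r_i\geq\frac12\sqrt{s_iw_i}$. For $j\leq l$ in $J$, summing (\ref{dj}) gives $r_l-r_j\lesssim\sqrt{s_jw_i}$, and hence
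$$\E\big[(\xi-r_j)_+(\xi-r_l)_+\big]\leq V_l+(r_l-r_j)\sqrt{s_lV_l}\lesssim w_i\,s_js_l\,2^{-(l-j)/2}.$$
So $g(x)=\sum_{j\in J}s_j^{-1}(x-r_j)_+$ satisfies $\E g(\xi)^2\lesssim|J|w_i$. Inequality (\ref{test}) now yields $|J|\sqrt{s_iw_i}\lesssim\sqrt{|J|s_iw_i}$. Thus $|J|\lesssim1$, which proves the claim.

Consequently there is an $N$ such that $w_{i+N}>2w_i$ for every $i$. With (\ref{almost}), this gives $w_j\geq K^{-1}2^{\lfloor(j-i)/N\rfloor}w_i$ for $j\geq i$, which is (\ref{dyadic}) with $\eta=1/N$.
\end{proof}

Propositions~\ref{median}--\ref{nec} together settle the question for independent, identically distributed coordinates.

\begin{corollary}\label{main}
Let $\mu$ be a law on $\R$ with finite positive variance. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $A$ and $C$, inequality {\rm(\ref{M})} holds under $\mu^n$ for all $n$ and all convex $f$.
\item[(ii)] For some $C$, inequality {\rm(\ref{G})} holds under $\mu^n$ for all $n$.
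\item[(iii)] For some $C$, the law $\mu$ satisfies $\mathrm T(C)$.
\item[(iv)] The law $\mu$ is sub-Gaussian and both its tails are soft.
\end{enumerate}
The infimum of the admissible constants $C$ is the same in (i), (ii) and (iii).
\end{corollary}

Softness is easy to check. Suppose $\mu$ has a continuous positive density on an open interval that carries all its mass, and that $Q'(1-s)$ is regularly varying at $s=0$ with index $\kappa-1$, where $\kappa\geq0$. Since
$$V'(s)=2Q'(1-s)\int_0^svQ'(1-v)\,dv,$$
Karamata's theorem shows that $V$ is regularly varying with index $1+2\kappa$. The upper tail is then soft exactly when $\kappa<1/2$.

A density proportional to $e^{-|x|^p}$ has $\kappa=0$, so it satisfies (i) exactly when it is sub-Gaussian, that is, when $p\geq2$. The two tails of $\mathrm{Beta}(a,b)$ have $\kappa=1/a$ and $\kappa=1/b$, so it satisfies (i) exactly when $a,b>2$. The uniform, semicircle and triangular laws fail, as does every nondegenerate law with finite support. On the other hand, the law with mass $2^{-j-1}$ at each of $\pm\sqrt j$, $j\geq1$, is sub-Gaussian and has $V_j\asymp2^{-j}/j$, so it satisfies (i).

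For all laws in this class, any variance bound for a convex function becomes a Gaussian bound on its lower tail. As an example, consider first-passage percolation on $\mathbb Z^d$, $d\geq2$, with $\mathrm{Beta}(a,b)$ edge weights and $a,b>2$. The passage time $T_x$ from $0$ to $x$ is a bounded limit of concave functions of finitely many weights, so (\ref{G}) holds for $-\lambda T_x$ with $\lambda>0$. \citet{dhs15} prove that $\Var\,T_x=O(|x|/\log|x|)$. Hence, for some $c>0$ and all $|x|\geq2$ and $t\geq0$,
$$\sP\Big(T_x>\E T_x+t\sqrt{|x|/\log|x|}\Big)\leq e^{-ct^2}.$$

\section{Dropping independence via diffusion}

Now let $X$ have a law $\pi$ on $\R^n$ with density $e^{-\Phi}$, where $\Phi$ is $C^2$ but need not be convex. Write $W_2$ for the quadratic Wasserstein distance.

\begin{proposition}\label{diffusion}
Assume that, for all $x\in\R^n$ and all laws $\nu$,
$$\|\nabla^2\Phi(x)\|_{\rm op}\leq L\qquad(*)\qquad\text{and}\qquad W_2(\nu,\pi)^2\leq2\tau\,\KL(\nu\|\pi)\qquad(\dagger).$$
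Then {\rm(\ref{G})} holds with $C=100+36L\tau$.
\end{proposition}

The tangent bound is the same as in (\ref{tangent}), with Brownian increments taking over the role of the independent coordinates. We use a stochastic control formula, as \citet{chen23} does in the Gaussian case. An integration by parts, of the kind studied by \citet{wang14}, then trades the gradient of $f$ for its standard deviation.

\begin{proof}
Replacing $X$ by $\sqrt L\,X$, we may assume $L=1$, with $L\tau$ in place of $\tau$. Let $f$ be regular. Let $(B_t)$ be a Brownian motion, and let $Z^x$ solve
$$dZ_t=-\nabla\Phi(Z_t)\,dt+\sqrt2\,dB_t,\qquad Z_0=x.$$
This diffusion leaves $\pi$ invariant. Put
$$\bar f(x)=\E f(Z_1^x),\qquad\sigma(x)^2=\Var f(Z_1^x),\qquad F(x)=-\log\E e^{-f(Z_1^x)}.$$
Then $\int\bar f\,d\pi=\E f(X)$, $\int\sigma^2d\pi\leq\sigma_f^2$ and $\int e^{-F}d\pi=\E e^{-f(X)}$.

Write $\|u\|^2=\E\int_0^1|u_t|^2dt$. The formula of \citet{bd98} states that, for a bounded measurable functional $\Psi$,
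$$-\log\E e^{-\Psi(B)}=\inf_u\Big\{\E\,\Psi\Big(B+\int_0^\cdot u_t\,dt\Big)+\tfrac12\|u\|^2\Big\},$$
where $u$ ranges over progressively measurable processes with $\|u\|<\infty$. It extends by truncation\footnote{Apply it to $\min\{\Psi,k\}$. Since $\Psi$ is bounded below, near-optimal controls have $\|u\|$ bounded uniformly in $k$. Since $\Psi$ is Lipschitz in the path, the corresponding values of $\Psi$ are bounded in $L^2$. The error due to truncation therefore tends to zero.} to $\Psi(B)=f(Z_1^y)$. Thus $F(y)=\inf_u\{\E f(Y_1)+\frac12\|u\|^2\}$, where $Y$ starts at $y$ and solves the same equation as $Z$ with the extra drift $\sqrt2\,u_t$.

Fix $x$, $y$ and $u$, and let $D_t=Y_t-Z_t^x$. By $(*)$, $|\dot D_t|\leq|D_t|+\sqrt2|u_t|$. Gronwall's inequality gives $\sup_{t\leq1}|D_t|\leq e\,(|x-y|+\sqrt2\int_0^1|u_t|\,dt)$. Define the adapted processes
$$v_t=tD_t,\qquad k_t=\frac{1}{\sqrt2}\big(\dot v_t+\nabla^2\Phi(Z_t^x)\,v_t\big).$$
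Then $|k_t|\leq3|D_t|/\sqrt2+|u_t|$, so $\|k\|\leq6|x-y|+10\|u\|$. Moreover, $v$ solves the linearized equation $\dot v_t=-\nabla^2\Phi(Z_t^x)v_t+\sqrt2\,k_t$ with $v_0=0$. Hence $v_1=D_1$ is the Malliavin derivative of $Z_1^x$ in the direction $k$. The duality between this derivative and the It\^o integral \citep[Sections 1.3 and 2.2]{nualart06} gives
$$\E\big[\nabla f(Z_1^x)\cdot D_1\big]=\E\Big[\big(f(Z_1^x)-\bar f(x)\big)\int_0^1k_t\cdot dB_t\Big]\geq-\sigma(x)\|k\|.$$
By convexity, $\E f(Y_1)\geq\bar f(x)-\sigma(x)(6|x-y|+10\|u\|)$. Adding $\frac12\|u\|^2$ and minimizing over $u$,
\begin{equation}
F(y)\geq\bar f(x)-6\sigma(x)|x-y|-50\sigma(x)^2\qquad\text{for all }x,y. \label{harnack}
\end{equation}

Finally, let $\nu$ be the probability measure proportional to $e^{-F}\pi$. Since $\inf f\leq F\leq\bar f$, it has a bounded density and $F$ is integrable. Integrate (\ref{harnack}) against an optimal coupling of $x\sim\pi$ and $y\sim\nu$, and use $(\dagger)$:
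$$\Gamma(f)=\int\bar f\,d\pi-\int F\,d\nu-\KL(\nu\|\pi)\leq50\sigma_f^2+6\sigma_fW_2(\nu,\pi)-\frac{W_2(\nu,\pi)^2}{2\tau}\leq(50+18\tau)\sigma_f^2.$$
\end{proof}

Some smoothness assumption is needed. The uniform law on a cube satisfies $(\dagger)$ with $\tau$ independent of the dimension, yet it fails the criterion of Corollary~\ref{main}. Condition $(\dagger)$ follows from a logarithmic Sobolev inequality, and holds with $\tau=1/\alpha$ when $\nabla^2\Phi\succeq\alpha I$ \citep{ov00}. Combining Propositions~\ref{median} and~\ref{diffusion} gives the deviation inequality for dependent coordinates:

\begin{corollary}\label{dep}
Under $(*)$ and $(\dagger)$, every convex $f$ satisfies, for all $t\geq0$,
$$\sP\big(f(X)<M_f-t\sigma_f\big)\leq\exp\Big(-\frac{(t-1)_+^2}{200+72L\tau}\Big).$$
\end{corollary}

\end{document}
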